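# Skewing and Tempering: Learning Difficult Markov Random Fields Greedily in the High-Temperature Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

*Skewing* exposes relevant variables of a Boolean function by biasing all variables with one common weight factor. We analyze it for noisy, dependent variables, modeled as a binary Markov random field of order $t$. Known algorithms need time $n^{\Theta(t)}$ to learn such a field from independent examples. We prove that skewing removes this barrier when combined with one other global parameter, the temperature.

Consider any nondegenerate field of bounded degree and width, and a window of parameter settings that no phase transition separates from infinite temperature. At most settings in the window, a greedy learner recovers most neighborhoods from $O(\log n)$ examples in time $O(n^2\log n)$. Constantly many settings yield the whole graph. Under an explicit high-temperature condition, a variant learns fields of order $O(\log n)$ in polynomial time, provided their nonzero coefficients are at least inverse polynomial. Finally, if sparse noisy parity is hard, then neither parameter can be dropped, and neither can the restriction on phase transitions.

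## 1. Introduction

A greedy learner examines one new variable at a time, so it can miss an interaction, such as parity, that no single variable reveals. Skewing (Page & Ray, 2003) addresses this by choosing a preferred value for each variable and favoring all preferred values by the same weight factor $p$. Rosell, Hellerstein, Ray and Page (2005) proved that this one parameter is enough in an idealized setting: for every nonconstant Boolean function and every choice of preferred values, a random $p$ gives some relevant variable nonzero gain. Their theorem assumes independent inputs, noiseless labels and exact gains.

We ask what remains true without those assumptions. A standard model of noisy, dependent variables is the Markov random field. When interactions involve up to $t$ variables, the known algorithms for finding its graph from independent examples take time $n^{\Theta(t)}$ (Klivans & Meka, 2017; Hamilton et al., 2017), as exhaustive lookahead does. This is believed necessary even for weak interactions, because a single interaction can encode a noisy parity (Bresler et al., 2014).

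We show that skewing alone does not avoid this cost, but that skewing combined with *tempering* does. Tempering raises all probabilities to a common power $\beta$. In physical terms, the two parameters are a uniform external field and the inverse temperature. Throughout, examples are drawn from the skewed and tempered distribution, not simulated by reweighting. We prove three results.

- For nondegenerate fields of bounded degree and width in the high-temperature phase, a greedy learner succeeds in time $O(n^2\log n)$, whatever the order (Theorem 2.1). One random setting of the two parameters gives most neighborhoods, and a constant-size grid gives all of them. The settings may come from an arbitrarily small fixed window, and the learner need not know them.
- With known settings in an explicit region, bounded width, and all nonzero coefficients at least $\alpha$ in magnitude, time $n^2(2^t/\alpha)^{O(1)}\log n$ suffices (Theorem 3.1).
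- Learning is as hard as sparse noisy parity with tempering alone, with skewing alone, or with both in a window beyond a phase transition (Theorem 4.1).

For noiseless functions of independent variables, Hellerstein et al. (2009) and Arpe and Mossel (2008) gave finite-sample algorithms that use several biases. Kalai and Teng (2008) learned decision trees after perturbing each variable's bias independently. Chandrasekaran and Klivans (2025) learned juntas over Markov random fields under such perturbations. Those two results use $n$ random parameters, whereas we use two and allow the preferred values to be adversarial. Bresler et al. (2013) obtained nearly quadratic time under correlation decay by assuming that neighbors are correlated, which is what fails for difficult fields. The closest result is that of Gaitonde et al. (2024), who obtain nearly quadratic time for any fixed order and temperature from a trajectory of Glauber dynamics. We use only independent examples.

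## 2. Theoretical Analysis of Skewing with Tempering

We first define the model and expand its covariances in the two parameters. We then show that an interaction cannot stay hidden at all settings, and turn this into a finite-sample guarantee.

### 2.1. Notation and Definitions

Fix any preferred values, and rename values so that the preferred value of every variable is $0$. For $x\in\{0,1\}^n$, let $|x|$ be its number of ones, and let $x_S=\prod_{i\in S}x_i$.

A *potential* is a polynomial $\psi=\sum_{T\ne\emptyset}c_Tx_T$. Its *terms* are the sets $T$ with $c_T\neq0$, and its *order* is the largest size of a term. Its *graph* $G$ joins two variables when they lie in a common term. Its *degree* is the maximum degree of $G$, and its *width* is $\max_i\sum_{T\ni i}|c_T|$. It is *$\alpha$-nondegenerate* if every edge lies in a term with $|c_T|\ge\alpha$.

Write $q=1-p$. A *setting* $(\beta,q)$ defines the distribution

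$$D_{(\beta,q)}(x)\ \propto\ q^{|x|}(1-q)^{n-|x|}e^{\beta\psi(x)}.$$

The original field is $D_{(1,1/2)}$. A *window* is a rectangle $W=[\beta_0,\beta_1]\times[q_0,q_1]$ with $0<\beta_0<\beta_1$ and $0<q_0<q_1<1$.

Let $m_S(\beta,q)$ be the mean of $x_S$. It is a ratio of entire functions, and its denominator equals $1$ when $\beta=0$. Let $K\ge1$, and let $\Omega\subseteq\mathbb C^2$ be a connected open set containing a point with $\beta=0$. We call $\psi$ *$(\Omega,K)$-regular* if every $m_S$ is holomorphic on $\Omega$ and satisfies $|m_S|\le K^{|S|}$ there. Regularity with $W\subset\Omega$, for $\Omega$ and $K$ independent of $n$, is our meaning of "no phase transition separates $W$ from infinite temperature."

The following sufficient condition uses the classical Kirkwood–Salsburg method (see Ruelle, 1969).

**Lemma 2.1** *Every potential of width at most $w$ is $(\Omega_w,1)$-regular, where*
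$$\Omega_w=\{(\beta,q)\in\mathbb C^2:\ |q|(2e^{|\beta|w}-1)<1\}.$$

**Proof.** Let $\|g\|$ be the sum of the absolute values of the multilinear coefficients of $g$. This norm is submultiplicative. Put $\psi_i=\sum_{T\ni i}c_Tx_{T\setminus\{i\}}$. The probability that $x_i=1$ given the other variables is

$$\gamma_i=\frac{qe^{\beta\psi_i}}{1+q(e^{\beta\psi_i}-1)}=\sum_U\gamma_{i,U}\,x_U .$$

On $\Omega_w$, a geometric series shows that the $\gamma_{i,U}$ are holomorphic and that

$$\|\gamma_i\|\le\frac{|q|e^{|\beta|w}}{1-|q|(e^{|\beta|w}-1)}<1 .$$

At real settings, the moments satisfy $m_\emptyset=1$ and $m_S=\sum_U\gamma_{i,U}\,m_{(S\setminus\{i\})\cup U}$ for $i=\min S$. Throughout $\Omega_w$, these equations define a contraction of the unit ball in the maximum norm. Its iterates from zero are holomorphic and converge locally uniformly to the unique fixed point. This fixed point is the required extension. □

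Thus every $p\ge\frac12$ is covered when $\beta w<\ln\frac32$, and every $\beta$ is covered when $p$ is close enough to $1$.

### 2.2. Characterization of Gain

For a set $C$ of variables and $v\notin C$, we treat the assignment $x|_C$ as a class label and define

$$\mathrm{gain}(v\mid C)=\sum_{a\in\{0,1\}^C}\bigl|\mathrm{Cov}(\mathbf 1[x|_C=a],\,x_v)\bigr|.$$

This is zero exactly when the Information Gain is zero. By the triangle inequality, it does not decrease when $C$ grows. Expanding indicators in monomials, and monomials in indicators, gives

$$\max_{S\subseteq C}|\mathrm{Cov}(x_S,x_v)|\ \le\ \mathrm{gain}(v\mid C)\ \le\ 4^{|C|}\max_{S\subseteq C}|\mathrm{Cov}(x_S,x_v)|.\tag{1}$$

At $\beta=0$ the variables are independent. The joint cumulant of monomials $x_{S_0},\dots,x_{S_r}$ is then

$$\kappa(S_0,\dots,S_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}q^{|\bigcup_{i\in P}S_i|},\tag{2}$$

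where $\pi$ ranges over the partitions of $\{0,\dots,r\}$. It vanishes unless the intersection graph of the sets is connected. Derivatives in $\beta$ are cumulants with $\psi$, so

$$m_S^{(r)}:=\partial_\beta^r m_S\big|_{\beta=0}=\sum_{T_1,\dots,T_r}c_{T_1}\cdots c_{T_r}\,\kappa(S,T_1,\dots,T_r).\tag{3}$$

The same formula, with $\kappa(S,\{v\},T_1,\dots,T_r)$, gives the derivatives of $\mathrm{Cov}(x_S,x_v)=m_{S\cup\{v\}}-m_Sm_{\{v\}}$. Consequently,

$$\partial_\beta^r\,\mathrm{Cov}(x_S,x_v)\big|_{\beta=0}=0\quad\text{for } r<\mathrm{dist}_G(S,v).\tag{4}$$

We also allow potentials of finite degree on countably many variables. For these, $m_S$ is the formal series in $\beta$ defined by (3). Each of its coefficients involves finitely many terms, so (4) remains valid.

Suppose now that $\ell$ is obtained from $\psi$ by deleting some terms, all of size at least $j$. Let $\mathcal T$ be the family of deleted terms of size exactly $j$. For nonempty $S$, define

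$$A(S)=\sum_{T\in\mathcal T,\ T\supseteq S}c_T,\qquad B(S)=\sum_{T\in\mathcal T,\ T\supseteq S}\Bigl(c_T^2+2c_T\sum_{\emptyset\ne U\subsetneq T}c_U\Bigr).$$

**Lemma 2.2** *Modulo $q^{j+1}$, the values of $m_S^{(1)}$ for $\psi$ and for $\ell$ differ by $A(S)q^j$, and the values of $m_S^{(2)}$ differ by $B(S)q^j$. Moreover,*

$$(j-|S|)A(S)=\sum_{v\notin S}A(S\cup\{v\}),\qquad (j-|S|)B(S)=\sum_{v\notin S}B(S\cup\{v\}),\tag{5}$$

$$\sum_{T\in\mathcal T,\ T\supseteq S}c_T^2=B(S)-2\sum_{U\text{ a term of }\ell}c_U\,A(S\cup U).\tag{6}$$

**Proof.** The differences come from the tuples in (3) that include a deleted term $T$. In (2), a partition with two or more parts contributes an exponent of at least $|T|+1\ge j+1$. The partition with one part contributes an exponent of at least $j$, with equality exactly when $T\in\mathcal T$ and $T$ contains all the other sets.

For $r=1$ this gives $A(S)$. For $r=2$ the surviving tuples are $(T,T)$, $(T,U)$ and $(U,T)$ with $U\subsetneq T$, which gives $B(S)$.

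In (5), each $T\supseteq S$ is counted once for each $v\in T\setminus S$. For (6), exchange the sums in the definition of $B$, noting that a term $U\subsetneq T$ is too small to have been deleted. □

### 2.3. Proof Idea

To see why a second parameter is needed, take $k\ge3$ pairs of variables and let $Y=\prod_{i=1}^k(x_i-x_i')$. Let $e^\psi=1+\theta Y$ with $0<\theta<1$. Each difference $x_i-x_i'$ has mean zero under every common bias. Hence at $\beta=1$ any $k-1$ variables are independent, whatever the weight factor.

Tempering replaces $1+\theta Y$ by $(1+\theta Y)^\beta=1+aY+bY^2$, where $b\ne0$ unless $\beta\in\{0,1\}$. The new part $Y^2$ is a Boolean function, and skewing can detect Boolean functions.

Identity (6) is the general form of this observation. Its left side is a sum of squares over the smallest undiscovered terms, so it cannot cancel. We show that its right side vanishes if the greedy learner is stuck at every setting. A compactness argument then makes the conclusion uniform in $n$.

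Looking at the assignments nearest the preferred one follows Rosell et al. (2005), and (5) is a form of Russo's formula, which Arpe and Mossel (2008) also use. Squares have been used to prevent cancellation by Andoni et al. (2014) and Gaitonde et al. (2024).

### 2.4. Main Result

**Lemma 2.3** *Let $\psi$ have finite degree, and partition its variables into blocks. Suppose that the coefficients of $\beta$ and $\beta^2$ in $\mathrm{Cov}(x_S,x_v)$ vanish identically in $q$ whenever $S$ is a finite nonempty subset of a block and $v$ is outside that block. Then every term lies in one block.*

**Proof.** Suppose some term meets two blocks. Let $j$ be the least size of such a term, and obtain $\ell$ by deleting all such terms. Then $\mathcal T\neq\emptyset$.

Take $S$ and $v$ as in the hypothesis. By (4), their covariance under $\ell$ is zero. We compare the two potentials through order $\beta^2$. By Lemma 2.2, their moments agree modulo $q^j$. Every coefficient of $m_S$ and of $m_{\{v\}}$ is divisible by $q$, so the products $m_Sm_{\{v\}}$ agree modulo $q^{j+1}$. Both covariances vanish through order $\beta^2$, so the moments $m_{S\cup\{v\}}$ also agree modulo $q^{j+1}$. Therefore

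$$A(S\cup\{v\})=B(S\cup\{v\})=0.\tag{7}$$

We next show that $A(S)=B(S)=0$ for every finite nonempty subset $S$ of a block. If $|S|\ge j$, no member of $\mathcal T$ contains $S$. If $|S|<j$, use (5) and downward induction on $|S|$. Summands with $v$ inside the block vanish by induction, and the others vanish by (7).

Now apply (6) with $S=\{u\}$, for any variable $u$. Each term $U$ of $\ell$ lies in a block, so $A(U\cup\{u\})=0$ whether or not $u$ is in that block. Also $B(\{u\})=0$. Thus no member of $\mathcal T$ contains $u$. Since $u$ was arbitrary, $\mathcal T$ is empty, a contradiction. □

This already gives an analogue of the theorem of Rosell et al., with no restriction on width or temperature.

**Corollary 2.1** *Let $\psi$ be a potential on $n$ variables whose graph has an edge. If the setting is chosen uniformly from any window, then with probability 1 there are $u\neq v$ with $\mathrm{gain}(v\mid\{u\})>0$.*

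**Proof.** Apply Lemma 2.3 with singleton blocks. Some $\mathrm{Cov}(x_u,x_v)$ is then a nonzero real-analytic function on $\mathbb R\times(0,1)$, so its zero set has measure zero. □

We now describe the greedy learner. It maintains a graph on the variables, initially empty. Let $C(u)$ consist of $u$ and its current neighbors. In each of $R$ rounds, the learner simultaneously joins all pairs $u\ne v$ for which

- $C(u)\cap C(v)\ne\emptyset$, or
- $v\notin C(u)$ and $\mathrm{gain}(v\mid C(u))\ge\tau$.

Let $\Gamma_R^\tau$ be the result when exact gains are used. Since gain is monotone, $\Gamma_R^\tau$ can only grow as $R$ increases or $\tau$ decreases. A final pruning step, as in Bresler et al. (2013), will remove false edges.

Fix $d,w,\Omega,K$ and a window $W\subset\Omega$. Let $\mathcal M$ be the class of $(\Omega,K)$-regular potentials of degree at most $d$ and width at most $w$, on any finite number of variables.

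**Lemma 2.4** *For all $\tau>0$ and $R$ there is an $s$ such that, for every $\psi\in\mathcal M$ and every setting in $W$, all sets $C(u)$ in $\Gamma_R^\tau$ have size at most $s$.*

**Proof.** We claim that for all $k$ and $\eta>0$ there is an $L$ such that $|\mathrm{Cov}(x_S,x_v)|<\eta$ on $W$ whenever $|S|\le k$ and $\mathrm{dist}_G(S,v)\ge L$.

Otherwise there is a sequence of such covariances, with distances tending to infinity, each reaching magnitude $\eta$ on $W$. They are bounded by $2K^{k+1}$ on $\Omega$. By Montel's theorem, a subsequence converges locally uniformly. By (4), the limit has zero Taylor series at a point with $\beta=0$. It therefore vanishes on $\Omega$, a contradiction.

Suppose that at the start of a round every $C(u)$ lies within distance $\rho$ of $u$ in $G$. Then $|C(u)|\le k:=(d+1)^\rho$. Take $\eta=\tau4^{-k}$. By (1) and the claim, the distances after the round are at most $\max(2\rho,\rho+L)$. The lemma follows by induction. □

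**Lemma 2.5** *For all $\alpha,\varepsilon>0$ there are $\tau>0$ and $R$ with the following property. Let $\psi\in\mathcal M$, and let $u\ne v$ lie in a term $T$ with $|c_T|\ge\alpha$. Then the set of settings in $W$ at which $uv\in\Gamma_R^\tau$ has relative measure at least $1-\varepsilon$ and contains a square of side $\tau$.*

**Proof.** Suppose not, and let $\psi_\nu$ be a counterexample for $\tau=1/\nu$ and $R=\nu$. Discard the variables outside the component of $u$. This preserves the distribution of the remaining variables and can only shrink $\Gamma_R^\tau$, so we still have a counterexample.

Number the variables in breadth-first order from $u=1$. The neighbors of variable $i$ are then among the first $di+1$ variables. By diagonalization and Montel's theorem, pass to a subsequence along which:

- $v$ and $T$ are fixed, and the number of variables is fixed or tends to infinity;
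- every coefficient $c_U$ converges;
- every $m_S$ converges locally uniformly on $\Omega$.

The limiting coefficients define a potential $\psi_\infty$ of degree at most $d$, and $T$ is one of its terms. For fixed $S$ and $r$, formula (3) involves a fixed finite set of coefficients. Hence the limit of $m_S$ has the expansion at $\beta=0$ that (3) assigns to $\psi_\infty$.

Run the learner on this limit for infinitely many rounds, with the following gain test. A variable $b\notin C(a)$ passes if, for some finite nonempty $S\subseteq C(a)$, the limit of $\mathrm{Cov}(x_S,x_b)$ is not identically zero on $\Omega$.

By the first joining rule, the union of the resulting graphs is a disjoint union of cliques. Take these as blocks. A finite subset $S$ of a block is eventually contained in $C(a)$ for any $a\in S$. Its limiting covariance with every variable outside the block must therefore vanish identically. By Lemma 2.3, $T$ lies in one block, so $u$ and $v$ are joined in some round $r$.

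Each edge is justified by finitely many earlier edges and at most one nonzero covariance. Thus the derivation of $uv$ uses finitely many nonzero holomorphic functions $g_1,\dots,g_M$. None of them vanishes identically on the real rectangle $W$, so their zero sets in $W$ have measure zero. For small enough $\eta>0$, the set

$$E=\{(\beta,q)\in W:\ \min_i|g_i(\beta,q)|\ge2\eta\}$$

has relative measure at least $1-\varepsilon$ and contains a square of side $\eta$.

For large $\nu$ in the subsequence, $\nu\ge\max(r,1/\eta)$, and the corresponding covariances of $\psi_\nu$ have magnitude at least $\eta$ on $E$. By (1), the same derivation places $uv$ in $\Gamma_\nu^{1/\nu}$ throughout $E$. This contradicts the choice of $\psi_\nu$. □

**Theorem 2.1** *Fix $d,w,\Omega,K$, a window $W\subset\Omega$, and $\alpha,\varepsilon>0$. The greedy learner, with suitable constant parameters and followed by pruning, satisfies the following for every $\alpha$-nondegenerate $\psi\in\mathcal M$ on $n$ variables.*

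*(i) Given $O(\log(n/\delta))$ examples from one setting chosen uniformly from $W$, it outputs the exact neighborhoods of all but $\varepsilon n$ variables, with probability at least $1-\varepsilon-\delta$.*

*(ii) There is a finite grid $F\subset W$, independent of $\psi$ and $n$, such that given $O(\log(n/\delta))$ examples from each setting in $F$, it outputs $G$ with probability at least $1-\delta$.*

*The running time is $O(n^2\log(n/\delta))$. The hidden constants depend only on the fixed quantities.*

**Proof.** Take $\tau$ and $R$ from Lemma 2.5, with $\varepsilon^2/d$ in place of $\varepsilon$. Take $s$ from Lemma 2.4 for $\tau/4$ and $R$. Let $F$ meet every square of side $\tau$ in $W$.

By Hoeffding's inequality and a union bound, $O(\log(n/\delta))$ examples per setting estimate all marginals on at most $s|F|+1$ variables to any prescribed constant accuracy, with probability $1-\delta$. Assume this event, with accuracy high enough that all gains for sets of size at most $s$ are correct to within $\tau/4$.

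At each setting, run the learner with empirical gains and threshold $\tau/2$, aborting if some $C(u)$ exceeds size $s$. By induction on $r$, its graph after $r$ rounds lies between $\Gamma_r^\tau$ and $\Gamma_r^{\tau/4}$. Hence it does not abort. Each round computes $O(n^2)$ tables of constant size.

In case (i), each $C(u)$ misses a true neighbor with probability at most $\varepsilon^2$ over the setting. By Markov's inequality, with probability at least $1-\varepsilon$ this happens for at most $\varepsilon n$ variables. In case (ii), replace $C(u)$ by its union over the settings in $F$. This union contains every true neighbor.

It remains to prune a set $C=C(u)\setminus\{u\}$ that contains all neighbors of $u$. At any one of the settings, consider the largest change in $\Pr(x_u=1\mid x|_C=a)$ caused by flipping a variable $v\in C$. If $v$ is not a neighbor, this change is zero.

If $v$ is a neighbor, flipping it changes the log-odds of $x_u$ by $\pm\beta\sum_{T\ni u,v}c_Tx_{T\setminus\{u,v\}}$. The sum involves fewer than $d$ variables and has a coefficient of magnitude at least $\alpha$. By Möbius inversion, it takes a value of magnitude at least $\alpha2^{-d}$. All log-odds are bounded on $W$, so the largest change in probability is at least a constant $\gamma>0$.

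Bounded log-odds also imply that every assignment to $C$ has probability bounded below. We can therefore estimate each change to within $\gamma/3$, and keep $v$ when the estimate exceeds $\gamma/2$. □

The learner uses neither the values of $\beta$ and $q$ nor the preferred values. Its constants come from compactness and are not explicit.

## 3. Analysis of a Variant for Known Settings

When the settings and preferred values are known, the learner can estimate $A$ and $B$ directly. This gives explicit dependence on the order, and the degree may grow with $n$. Fix $w$ and a window $W\subset\Omega_w$. Constants in this section depend only on $w$ and $W$.

**Lemma 3.1** *Let $\psi$ have width at most $w$, and let $0<\eta<\frac12$. Take $(2^t/\eta)^{O(1)}\log(n/\delta)$ examples from a suitable grid of $O((t+\log\frac1\eta)^2)$ settings in $W$. With probability $1-\delta$, they determine to within $\eta$ the coefficient of $q^j$ in $m_S^{(r)}$, for all $r\le2$, $j\le t$ and $|S|\le t$. Each estimate takes time $(2^t/\eta)^{O(1)}\log(n/\delta)$.*

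**Proof.** First let $g$ be holomorphic near the closed unit disc and bounded by $1$ on it. Let $z_1,\dots,z_M$ be equally spaced across a fixed closed interval $I\subset(0,1)$, and put $b(z)=\prod_k(z-z_k)/(1-z_kz)$. The residue theorem gives

$$g(z)-\sum_k g(z_k)\frac{b(z)}{b'(z_k)(z-z_k)}=\frac{b(z)}{2\pi i}\oint_{|\zeta|=1}\frac{g(\zeta)\,d\zeta}{b(\zeta)(\zeta-z)}.$$

On the unit circle, $|b|=1$. On $|z|=\frac12$, we have $|b(z)|\le\lambda^M$ for a constant $\lambda<1$, and $|b(z)/(z-z_k)|\le2$. Also

$$|b'(z_k)|\ge\prod_{l\ne k}|z_k-z_l|\ge(|I|/2e)^{M-1}.$$

By Cauchy's estimate, the $j$th Taylor coefficient of $g$ is within $2^{j+1}\lambda^M$ of an explicit linear combination of the values $g(z_k)$. The weights have total magnitude $2^{j+O(M)}$.

The window lies in the interior of a closed polydisc that is centered at the origin and contained in $\Omega_w$. On this polydisc $|m_S|\le1$, by Lemma 2.1. Rescale it to the unit polydisc, which changes the desired coefficients by factors $2^{O(t)}$.

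Apply the estimate in $\beta$ to the coefficient of $q^j$ in $m_S$, with $M=O(t+\log\frac1\eta)$. The values at the nodes are needed to accuracy $(\eta/2^t)^{O(1)}$. Obtain them by applying the estimate in $q$, with a larger constant in $M$. It then suffices to know $m_S$ on the grid to accuracy $(\eta/2^t)^{O(1)}$. Hoeffding's inequality and a union bound over the at most $(n+1)^t$ sets complete the proof. □

**Theorem 3.1** *Fix $w$ and a window $W\subset\Omega_w$. Let $\psi$ have order at most $t$ and width at most $w$, and let all its nonzero coefficients have magnitude at least $\alpha$, where $\alpha\le\min(1,w)$. Suppose the preferred values are known.*

*Using $O((t+\log\frac1\alpha)^2)$ known settings in $W$, one can find all terms, and their coefficients to within $\alpha/4$, with probability $1-\delta$. This takes $(2^t/\alpha)^{O(1)}\log(n/\delta)$ examples and time $n^2(2^t/\alpha)^{O(1)}\log(n/\delta)$.*

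**Proof.** Each variable lies in at most $w/\alpha$ terms, which together contain at most $\Delta=tw/\alpha$ variables. Put $\xi=\alpha^2/(2\Delta+4w\Delta^2)$.

We find the terms in stages $j=1,\dots,t$, by size. During stage $j$, let $\ell$ consist of the terms found so far, with their true coefficients. Then $\mathcal T$ is the family of terms of size $j$ not yet found.

By (2) and (3), the coefficient of $q^{|S|}$ in $m_S^{(1)}$ is $\sum_{U\subseteq S}c_U$. Lemma 3.1 and Möbius inversion therefore estimate any $c_S$ to within $2^t\eta$.

For $\ell$, formula (3) with $r\le2$ has $O(\Delta^2)$ nonzero summands, and we can evaluate it from the estimated coefficients. By Lemma 2.2, subtracting the result from the estimate for $\psi$ gives $A(S)$ and $B(S)$. A choice of $\eta=(\alpha/2^t)^{O(1)}$ makes all these errors at most $\xi/4$, simultaneously for all sets and all possible $\ell$.

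To search from a variable $u$, start with $S=\{u\}$. While $|S|<j$, examine the proper supersets of $S$ of size at most $j$ that have the form $S\cup\{v\}$, or $S\cup U$ with $U$ a term already found. Move to any one whose estimated $|A|$ or $|B|$ is at least $\xi/2$, and stop if there is none. On reaching size $j$, use the estimate of $c_S$ to check whether $S$ is a new term. If it is, record it and search from $u$ again.

Every set to which the search moves has nonzero $A$ or $B$, so it lies in a member of $\mathcal T$. We claim that the search cannot stop at a set $S$ that lies in a member of $\mathcal T$ and has $|S|<j$.

If it did, all examined sets would have $|A|,|B|<\xi$. The sums in (5) have at most $\Delta$ nonzero summands, so $|A(S)|,|B(S)|\le\Delta\xi$. Every $U$ with $A(S\cup U)\ne0$ lies among the at most $\Delta$ variables that share a term with $u$. These $U$ have total coefficient magnitude at most $w\Delta$. Now (6) gives

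$$\alpha^2\le\Delta\xi+2w\Delta^2\xi=\alpha^2/2,$$

a contradiction.

Searching from every variable therefore finds all terms of size $j$. There are at most $nt+nw/\alpha$ searches in all. Each has at most $t$ steps, and each step examines at most $n+nw/\alpha$ sets. □

In particular, the time is polynomial in $n$ when $t=O(\log n)$ and $\alpha=n^{-O(1)}$.

## 4. Fields That Remain Difficult

For a $k$-element set $T\subseteq\{1,\dots,N\}$, let $P_{T,\theta}$ be the distribution on $\{\pm1\}^N$ with density $1+\theta\prod_{i\in T}z_i$ relative to the uniform distribution. Finding $T$ from examples of $P_{T,1/2}$ includes the sparse noisy parity problem with noise rate $\frac14$, by regarding the label as a coordinate. The best known algorithms take time $N^{\Theta(k)}$ (see Valiant, 2015), and this is conjectured to be necessary. Mixing in uniform examples simulates $P_{T,\theta}$ for any $0\le\theta\le\frac12$.

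Our main construction is a tree whose root is an almost fair coin throughout the window

$$W^*=[0.43,0.48]\times[0.46,0.49].$$

Trees that realize a prescribed bias at one parameter value are familiar from hardness proofs for counting (Bezáková et al., 2018). Here a single tree must cancel the skew at every setting. We use spins $s_i=2x_i-1$ and ignore additive constants in potentials.

**Lemma 4.1** *For $0<\zeta\le0.1$ there is a rooted tree with $\zeta^{-O(1)}$ vertices, each having at most four children, and a potential $\sum J_{ij}s_is_j+\sum a_is_i$ on it, with $J_{ij}=\pm1$ on tree edges and $a_i\in\{0,\pm1\}$, such that the following holds. At every setting in $W^*$, the root spin $s$ has distribution proportional to $e^{Hs}$ with $|H|\le4\zeta$.*

**Proof.** The skew contributes a factor $e^{hs_i}$ at each vertex, where $h=\frac12\ln\frac q{1-q}$ and $|h|\le0.1$. Write the root distribution of a tree as proportional to $e^{(h+y)s}$, and call $y$ its *signal*. Summing out the subtrees gives

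$$y=\beta a_{\rm root}+\sum_{\text{children }c}J_c\,f(h+y_c),\qquad f(H)=\operatorname{artanh}(\tanh\beta\,\tanh H).$$

A single vertex can have signal $\pm\beta$. Negating the coefficients at the root negates the signal. From a tree with signal $y$, a new root with one child gives signal $-f(h+y)$. From signals $y$ and $y'$, a new root with four children gives $g(y)+g(y')$, where

$$g(y)=f(h+y)-f(h-y).$$

The function $f$ is odd, increasing, bounded in magnitude by $\beta$, and concave on $[0,\infty)$. It satisfies

$$\tanh\beta\,(1-\tanh^2H)\le f'(H)\le\tanh\beta .$$

On $W^*$ this gives $f'\le0.45$ everywhere, and $f'\ge0.29$ for $|H|\le0.58$. Hence $g$ is odd and $0<g'\le0.9$.

*An amplifier.* Let $\phi=2g$. Then $\phi(y)\ge1.1y$ on $[0,\beta]$, $\phi$ is concave on $[\beta,\infty)$, and $\phi\le4\beta$. So $\phi$ has a fixed point $y^*\in(\beta,4\beta]$ and maps $[-y^*,y^*]$ into itself. By concavity,

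$$y^*-\phi(y)\le\tfrac{29}{30}(y^*-y)\quad\text{for }\beta\le y\le y^*.$$

Choose $L=O(\log\frac1\zeta)$ with $4(0.9)^L\le\zeta$, and put $\Lambda=2^L$. Let $\mathrm{Amp}$ be the $M$-fold iterate of $\phi$. The bounds above give an $M=O(\log\frac1\zeta)$, the same for all settings, such that

$$y^*-\zeta/\Lambda\le \mathrm{Amp}(y)\le y^*\quad\text{for } f(\zeta)\le y\le\beta.\tag{8}$$

*A scale of biases.* Let $\Phi(y_1,\dots,y_\Lambda)$ combine its arguments through a complete binary tree of the operation $g(y)+g(y')$. It is increasing in each argument, with partial derivatives at most $(0.9)^L$.

Let $H_j^*$ be the value of $h+\Phi$ when the first $j$ arguments are $y^*$ and the rest are $-y^*$. These numbers increase in steps of at most $\zeta$, from $H_0^*=h-y^*<-2\zeta$ to $H_\Lambda^*=h+y^*>2\zeta$. Replace the arguments $\pm y^*$ by $\mathrm{Amp}(\pm\beta)$. This gives an actual tree whose value $H_j$ of $h+y$ satisfies $|H_j-H_j^*|\le\zeta$, by (8).

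*Selecting the right bias.* Put $u_j=\mathrm{Amp}(-f(H_j))\in[-y^*,y^*]$. The final tree has $H=h+\Phi(u_1,\dots,u_\Lambda)$.

Let $i$ be the last index with $H_i^*\le-2\zeta$. For $1\le j\le i$ we have $H_j\le-\zeta$, so $u_j\ge y^*-\zeta/\Lambda$ by (8). By monotonicity, $H\ge H_i^*-\zeta\ge-4\zeta$.

Likewise, let $i'$ be the first index with $H_{i'}^*\ge2\zeta$. For $j\ge i'$ we have $u_j\le-y^*+\zeta/\Lambda$. Hence $H\le H_{i'-1}^*+\zeta\le3\zeta$.

The tree does not depend on the setting. Its depth is $2L+2M+1=O(\log\frac1\zeta)$, which gives the size bound. □

In the following reductions we ignore the rounding of real probabilities, whose effect can be made exponentially small.

**Theorem 4.1** *Let $3\le k\le N$. Suppose the learner may request examples at*

*(a) $q=\frac12$ and any $\beta\in(0,\beta_1]$, for a fixed $\beta_1$; or*

*(b) one fixed $\beta>0$ and any $q\in(0,1)$; or*

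*(c) any setting in $W^*$.*

*In each case there are potentials $\psi_T$ on $N^{O(1)}$ variables whose graphs determine $T$, and whose degree, width and nondegeneracy bounds do not depend on $N$. Each requested example can be generated from $P_{T,1/2}$, without knowing $T$, in expected time $N^{O(1)}$. These exponents are independent of $k$.*

*In (a) and (b), for any fixed $w>0$, the potentials can be chosen with width at most $w$, order at most $2k$, and nonzero coefficients of magnitude at least $2^{-O(k)}$.*

**Proof.** (a) This is the known construction (Bresler et al., 2014; Klivans & Meka, 2017). Take $\psi_T=a\prod_{i\in T}s_i$ with $a=c3^{-k}$, for a small constant $c$. Its width is at most $c$, and its distribution at $q=\frac12$ is $P_{T,\tanh(\beta a)}$.

(b) We use von Neumann's (1951) pairing trick. Take $N$ pairs of variables, and let $Y=\prod_{i\in T}(x_i-x_i')$ and $\theta=c2^{-k}$. Define

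$$\beta\psi_T=\ln(1+\theta Y)=(\operatorname{artanh}\theta)\,Y+\tfrac12\ln(1-\theta^2)\,Y^2 .$$

Since $\|Y\|=2^k$ and $\|Y^2\|=4^k$, the width is $O(c/\beta)$. The nonzero coefficients of $\beta\psi_T$ are $\ln(1\pm\theta)$ and nonzero integer multiples of $\frac12\ln(1-\theta^2)$. They therefore have magnitude at least $2^{-O(k)}$.

To generate an example, draw $z$ from $P_{T,\theta}$ and draw $2N$ independent bits with mean $q$. Reorder each unequal pair so that $x_i-x_i'=z_i$. Condition on which pairs are unequal. Their signs have density $1+\theta Y$ if all pairs in $T$ are unequal. Otherwise the signs are uniform and $Y=0$. The result is thus $D_{(\beta,q)}$.

(c) Take $N$ copies of the tree in Lemma 4.1 with $\zeta=1/(4N)$, and let $z_1,\dots,z_N$ be their root spins. Let $\psi_T$ be the sum of the tree potentials and $\prod_{i\in T}z_i$. It has degree at most $k+3$, has width $O(3^k)$, and is $1$-nondegenerate. The roots have distribution proportional to

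$$\Bigl(1+\tanh\beta\prod_{i\in T}z_i\Bigr)e^{H\sum_iz_i},\qquad |H|\le1/N .$$

Draw $z$ from $P_{T,\tanh\beta}$, which is possible because $\tanh\beta<\frac12$. Accept it with probability $e^{H\sum_iz_i-1}\in[e^{-2},1]$, and repeat until acceptance. This gives the roots the correct distribution. Given the roots, the remaining spins do not depend on $T$ and can be sampled down each tree. □

In any of the three cases, a learner that recovered the graph in time $n^{o(k)}$ would solve sparse noisy parity in time $N^{o(k)}$. For $k=\lceil\log N\rceil$, the fields in (a) and (b) are learnable in polynomial time by Theorem 3.1 once both parameters vary over a window in $\Omega_w$. Case (c) shows that, under the parity conjecture, no algorithm achieves Theorem 2.1(ii) for all fields without a hypothesis such as regularity.

## 5. Conclusion

One common weight factor exposes a noiseless Boolean function, but a noisy interaction can hide from every weight factor. We have shown that varying the temperature as well exposes such interactions. For nondegenerate fields of bounded degree and width in the high-temperature phase, these two parameters replace $n^{\Theta(t)}$ lookahead by a nearly quadratic greedy search. If sparse noisy parity is hard, both parameters and a restriction on the phase are needed.

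Two quantitative questions remain. We do not have explicit constants for the greedy learner of Theorem 2.1. We also do not know whether the polynomial dependence on $2^t$ in Theorem 3.1 survives when some coefficients are arbitrarily small.
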